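# A Doubly Exponential Lower Bound For Rational Proofs With Lemmas in Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the empty theory, the sequent calculus of Echenim and Peltier proves valid Separation Logic entailments by rational proof trees of doubly exponential size. We ask whether this size can always be avoided by a user who supplies lemmas and invents predicates, and we show that it cannot. We extend the calculus with cuts on arbitrary symbolic heaps, requiring every cycle to split the heap, and with new predicates obeying its usual conditions on inductive rules. We then construct valid entailments between lists, of size polynomial in $n$, such that every theory-free proof whose predicates have arity at most $2^{n/4}-1$ has size $2^{2^{\Omega(n)}}$. No complexity-theoretic assumption is used.

## 1 Introduction

In Separation Logic [18], linked data structures are described by inductively defined predicates, and verification conditions are entailments between such descriptions. Entailment is decidable when the inductive rules are progressing, connected and established [13], and it is then 2-EXPTIME-complete [8, 17]. Echenim and Peltier [9] gave a sequent calculus for this class. When the theory is empty, a valid sequent has a rational proof tree with doubly exponentially many distinct sequents. They point out that these trees can serve as certificates, and that a user can steer their construction.

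This raises the question of how small a certificate can be made if the user is arbitrarily clever. Such a user would state intermediate lemmas and define new predicates to express them. Lemmas are widely used in automated provers [10, 21], and in the cyclic system of [6], cut even enlarges the set of provable sequents [15].

The hardness result of [8] does not settle the question. Excluding certificates of exponential size by hardness alone would amount to separating NEXPTIME from 2-EXPTIME, which is open. Unconditional exponential lower bounds in the presence of cut are known for intuitionistic and substructural propositional logics [12, 14, 4], but those calculi have no induction. For cyclic proofs in Separation Logic, the closest work we know concerns provability [15, 22] rather than size.

We establish the following results, for a sequence of valid sequents $\mathcal S_n$ of size polynomial in $n$.

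1. Every theory-free rational proof of $\mathcal S_n$ with cuts and auxiliary predicates, in the sense of Definition 1, has doubly exponential size if arities are at most $2^{n/4}-1$ (Theorem 19 and Corollary 20). The cut formulas and the auxiliary rules may have any size and be arbitrarily numerous.
2. If in addition sequents have at most $2^{n/2}$ free variables, the bound survives either of two extensions (Theorem 21). One is instantiation of lemmas by arbitrary substitutions. The other is equations and disequations in lemmas, with the existential decomposition rule confined to theory-free formulas.

The sequent $\mathcal S_n$ says that the length of a list obeys an instance of the pigeonhole principle. We interpret formulas by sets of heap sizes, which include fictitious sizes $\omega+t$ violating that principle. Every inference is sound for this interpretation, so a proof of $\mathcal S_n$ has an infinite branch of false sequents, along which $t$ decreases by small steps. On the other hand, a single sequent of the proof can be false only for a tiny proportion of the values of $t$. Hence the proof contains many sequents.

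Several ingredients are borrowed. Encoding assignments by residues goes back to Stockmeyer and Meyer [20], and bits are stored in predicate parameters as in [8]. Partial injections are a classical way of simulating a failure of the pigeonhole principle [2, 3]. Lemma 18 uses the density maximisation argument of lifting theorems [11].

## 2 Preliminaries

We recall what we need from [9], for records with two fields.

### 2.1 Syntax

Formulas are built with $*$ and $\exists$ from $\mathtt{emp}$, *points-to atoms* $x\mapsto(y,z)$, *predicate atoms* $p(x_1,\dots,x_k)$ and the *$\mathcal T$-atoms* $x\approx y$, $x\not\approx y$ and $\mathtt{false}$. The connective $*$ is associative and commutative, with unit $\mathtt{emp}$. A *$\mathcal T$-formula* is a separating conjunction of $\mathcal T$-atoms, and a *symbolic heap* is a prenex formula. The *root* of a predicate atom is its first argument.

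The calculus also uses *partially unfolded atoms*, or PU-atoms. After substitution of their actual parameters, we write them $\beta\multimap\alpha$. Here $\alpha$ is a predicate atom and $\beta$ is a separating conjunction of predicate atoms, called *holes*. Such an atom describes an unfolding of $\alpha$ from which $\beta$ is missing. We identify $\alpha$ with $\mathtt{emp}\multimap\alpha$. A formula without holes is *PU-free*.

### 2.2 Inductive Rules

A progressing and connected rule has the form
$$p(x_1,\dots,x_k)\Leftarrow\exists\mathbf u.\ x_1\mapsto(y,z)*\chi*\gamma .$$
The $x_i$ are distinct and include the free variables of the body, $\chi$ is a $\mathcal T$-formula, and $\gamma$ is a separating conjunction of predicate atoms with roots in $\{y,z\}$. A set of rules is *established* if every existential variable is allocated in every complete unfolding.

Each predicate comes with a set of *allocated positions*. For a PU-free formula $\phi$, the set $\mathit{alloc}(\phi)$ consists of the free variables occurring to the left of $\mapsto$ or at an allocated position. A set of rules is *alloc-compatible* if $\mathit{alloc}$ has the same value on the head and the body of each rule. As in [9], all sets of rules are finite, progressing, connected, established and alloc-compatible.

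A formula is *theory-free* if no $\mathcal T$-atom occurs in it or in the rules reachable from it.

### 2.3 Semantics and Sequents

A *store* maps variables to a countably infinite set $\mathcal L$ of locations, and a *heap* is a finite partial map from $\mathcal L$ to $\mathcal L^2$. A points-to atom describes one cell, and a true $\mathcal T$-formula describes the empty heap. The connective $*$ is disjoint union, and a predicate atom holds if one of its unfoldings does.

A *sequent* $\phi\vdash_{\mathcal R}\Gamma$ consists of a PU-free symbolic heap $\phi$, a set of rules $\mathcal R$ and a sequence of formulas $\Gamma$. It is *valid* if every model of $\phi$ with an injective store satisfies a member of $\Gamma$. Its *size* is the number of symbol occurrences in $\phi$, $\Gamma$ and $\mathcal R$. Counting each name as one symbol only strengthens the lower bounds.

## 3 Proofs With Lemmas

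We list the rules of [9, Section 8], read from conclusion to premises. Some conditions that merely restrict their applicability are omitted.

- **Sk.** The premises of $\exists x.\phi\vdash\Gamma$ are the sequents $\phi\{x\leftarrow z\}\vdash\Gamma$, where $z$ ranges over the free variables of the conclusion and one fresh variable.
- **UL.** The premises of $\alpha*\phi\vdash\Gamma$ are obtained by unfolding $\alpha$ once, in all possible ways.
- **SC.** The conclusion is $\phi*\phi'\vdash\psi_1*\psi_1',\dots,\psi_k*\psi_k'$, with $\mathit{alloc}(\phi)$ and $\mathit{alloc}(\phi')$ nonempty. The premises are $\phi\vdash(\psi_i)_{i\in I}$ for $I\in\mathcal I$, and $\phi'\vdash(\psi'_i)_{i\in J}$ for $J\in\mathcal J$. Every $X\subseteq\{1,\dots,k\}$ must contain a member of $\mathcal I$ or be disjoint from a member of $\mathcal J$.
- **TS.** A $\mathcal T$-formula on the left is replaced by one that it implies on injective stores.
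- **TD.** The premises of $\phi\vdash\chi*\psi,\Gamma$ are $\phi*\chi\vdash\psi,\Gamma$ and $\phi*\chi'\vdash\Gamma$, where $\chi,\chi'$ are $\mathcal T$-formulas and $\chi\vee\chi'$ is valid.

Rule **W** deletes a formula on the right. Rules **HF**, **UR**, **HD** and **ED** replace a formula on the right by finitely many formulas, each obtained from it by the following operations.

- **(R1)** Instantiate existential variables (HF, HD, ED).
- **(R2)** Replace $\beta\multimap\alpha$ by $\exists\mathbf u.\,x\mapsto(y,z)*\chi$. Here $\alpha\Leftarrow x\mapsto(y,z)*\chi*\beta$ is an instance of a rule stripped of its quantifiers, and $\mathbf u$ does not occur in $\alpha,\beta$ (UR).
- **(R3)** Replace $(\beta_1*\beta_2)\multimap\alpha$ by $\exists\mathbf z.\,((\beta_1*\alpha')\multimap\alpha)*(\beta_2\multimap\alpha')$, where $\mathbf z$ does not occur in $\alpha,\beta_1,\beta_2$ (HD).
- **(R4)** Replace $\exists\mathbf y\exists x.(\psi*\psi')$ by $\exists\mathbf y.((\exists x.\psi)*\psi'\{x\leftarrow x'\}*\xi)$, where $x'$ is fresh and $\xi$ is a $\mathcal T$-formula (ED).

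Throughout, ED is applied to theory-free formulas only. This is no restriction in a theory-free proof.

There are four axioms, in which $\chi$ and the $\xi_i$ are $\mathcal T$-formulas.

- **R.** $\psi\sigma*\chi\vdash\exists\mathbf z.\psi,\Gamma$, where $\sigma$ instantiates $\mathbf z$.
- **D.** $\phi*\phi'\vdash\Gamma$, where $\mathit{alloc}(\phi)\cap\mathit{alloc}(\phi')\ne\emptyset$.
- **TC.** $\phi*\chi\vdash\Gamma$, where $\chi$ is false on injective stores.
- **EH.** $\chi\vdash\exists\mathbf x_1.\xi_1,\dots,\exists\mathbf x_k.\xi_k,\Gamma$, where $\chi$ implies $\bigvee_i\exists\mathbf x_i.\xi_i$ on injective stores.

We add the following rule, in which $\psi$ is any PU-free symbolic heap:
$$\textbf{Cut:}\quad\frac{\phi\vdash\psi,\Gamma\qquad\psi\vdash\Gamma}{\phi\vdash\Gamma}$$

**Definition 1.** A *proof with lemmas* of $\phi\vdash_{\mathcal R}\Gamma$ consists of a set $\mathcal R'\supseteq\mathcal R$, whose additional rules define new predicates, and a possibly infinite derivation of $\phi\vdash_{\mathcal R'}\Gamma$ by the above rules, such that:

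1. the derivation contains finitely many sequents, up to renaming;
2. every infinite branch passes through SC infinitely often.

It is *theory-free* if no $\mathcal T$-atom occurs in it or in $\mathcal R'$. Its *size* is the size of $\mathcal R'$ plus the sizes of the formulas in its distinct sequents.

**Remark 2.** Some condition on branches is necessary, since cutting on $\phi$ itself creates a trivial cycle. Condition 2 is a liberal one. Consider a branch with infinitely many applications of UL that enters the second premise of a cut only finitely often. Each UL adds a points-to atom on the left, and eventually only SC can remove such atoms. By Condition 1, the branch passes through SC infinitely often.

This covers the rational proof trees of [9], since there every rule other than UL decreases a well-founded measure [9, Section 9]. It also covers the derivations satisfying the usual trace condition [6, 7], in which traces follow left-hand predicate atoms and stop at the second premise of a cut.

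## 4 The Hard Sequents

Fix $n\ge10$ and let $K=2^n$. Let $\mathcal P$ be the set of primes $p$ with $K<p<K^2$. For $x\ge17$ there are more than $x/\ln x$ primes up to $x$ [19], hence $|\mathcal P|>K$.

**Definition 3.** The *colour* of $u\in\mathbb Z$ at $p\in\mathcal P$ is $(u\bmod p)\bmod K$. For $m\ge1$, the integer $u$ is *$m$-free* if its colours at the primes of $\mathcal P$ dividing $m$ are pairwise distinct.

Being $m$-free depends only on $u\bmod m$, and it implies being $m'$-free for every divisor $m'$ of $m$. By the pigeonhole principle, every integer fails to be $pp'$-free for some distinct $p,p'\in\mathcal P$.

**Lemma 4.** *If $u$ is $d$-free and $m$ has at most $K$ prime factors, then there are arbitrarily large $m$-free integers $u'\equiv u\pmod d$.*

*Proof.* The primes of $\mathcal P$ dividing both $m$ and $d$ give $u$ distinct colours. Assign distinct unused colours to the other primes of $\mathcal P$ dividing $m$. These primes exceed $K$ and do not divide $d$, so the Chinese remainder theorem realises the assignment. ∎

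### 4.1 Encoding Programs

A *program* has finitely many control points, among them an initial point $0$, and Boolean registers $b_1,\dots,b_k$, initially false. An instruction has a source $i$ and a guard $\lambda$, which is a literal or the constant true. It either halts, or simultaneously assigns literals or constants $\lambda_1,\dots,\lambda_k$ to the registers and goes to a point $j$. Execution is nondeterministic, and halting counts as a step.

Let $\mathit{nil}$ be an ordinary variable. We represent true by $\mathit{nil}$, false by $y$, and each literal by a parameter of its own. Write $\langle\lambda\rangle$ for the variable representing $\lambda$, and $\mathbf b$ for $\langle b_1\rangle,\langle\neg b_1\rangle,\dots,\langle b_k\rangle,\langle\neg b_k\rangle$. The two kinds of instructions become the rules
$$\begin{aligned}
q_i(x,y,\mathit{nil},\mathbf b)&\Leftarrow x\mapsto(y,\langle\lambda\rangle),\\
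q_i(x,y,\mathit{nil},\mathbf b)&\Leftarrow\exists z.\ x\mapsto(z,\langle\lambda\rangle)*q_j(z,y,\mathit{nil},\langle\lambda_1\rangle,\langle\neg\lambda_1\rangle,\dots,\langle\lambda_k\rangle,\langle\neg\lambda_k\rangle).
\end{aligned}$$
We also define lists:
$$\mathtt{ls}(x,y,\mathit{nil})\Leftarrow x\mapsto(y,\mathit{nil}),\qquad
\mathtt{ls}(x,y,\mathit{nil})\Leftarrow\exists z.\ x\mapsto(z,\mathit{nil})*\mathtt{ls}(z,y,\mathit{nil}).$$
These rules satisfy the conditions of Section 2.2, with the first position as the only allocated one.

### 4.2 The Pigeonhole Program

A program can guess a bit in one step. It can also compute the NAND of $b$ and $b'$ in one step, by assigning true under the guard $\neg b$, and $\neg b'$ under the guard $b$. Thus it can evaluate a circuit in a fixed number of steps.

Our program ends with a *loop* on two $4n$-bit numbers $c$ and $m$. One round takes exactly $h$ steps and replaces $c$ by $(c-1)\bmod m$. The last step of a round can always start another round, and it can halt if the new value of $c$ is $0$. Started with $c=r$, where $1\le r\le m$, the loop has the set of halting times $hr+hm\mathbb N$.

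The *main branch* of the program proceeds as follows.

1. Wait for any number $\rho\in\{0,\dots,h-1\}$ of steps, recording $\rho$.
2. In exactly $g$ steps, guess $p,p',r$, set $m=pp'$ and $c=r$, and check three conditions: $p$ and $p'$ are distinct members of $\mathcal P$, $1\le r\le m$, and $\rho+hr$ is not $m$-free. Block if the check fails.
3. Enter the loop.

A second, acyclic branch can halt after any number of steps from $1$ to $g+h$. Since primality is decidable in polynomial time [1], the numbers $g$ and $h$ are polynomial in $n$, and so is the time needed to construct the program. We let $\mathcal S_n$ be the theory-free sequent
$$\mathtt{ls}(x,y,\mathit{nil})\vdash q_0(x,y,\mathit{nil},y,\mathit{nil},\dots,y,\mathit{nil}).$$

**Lemma 5.** *The sequent $\mathcal S_n$ is valid.*

*Proof.* Along a computation, every guard is represented by $\mathit{nil}$. A halting computation with $\ell$ steps therefore gives an unfolding of the right-hand side equal to the unfolding of $\mathtt{ls}$ with $\ell$ cells. It remains to find such a computation for every $\ell>g+h$.

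Write $\ell-g=\rho+hj$ with $0\le\rho<h$ and $j\ge1$. Choose $m=pp'$ such that $\ell-g$ is not $m$-free, and $r\equiv j\pmod m$ with $1\le r\le m$. The check succeeds, and the loop can halt after $j$ rounds. ∎

## 5 Non-Standard Sizes

We fix a set of rules extending those of $\mathcal S_n$, and a location $o$. The interpretation below considers only cells whose second field is $o$. Of a heap, it retains only its size and a set of addresses that it is allowed to use.

An *arena* is an infinite set $V\subseteq\mathcal L\setminus\{o\}$ with infinite complement. A formula is *ground* if its free variables have been replaced by locations. A *ground instance* of a rule is obtained by replacing all its variables, existential ones included, by locations. An instance $A\Leftarrow c\mapsto(d,d')*\chi*\gamma$ is *enabled in $V$* if $c\in V$, $d'=o$ and $\chi$ is true.

**Definition 6.** A *state* is a pair $S=(\beta\multimap A,V)$ of a ground PU-atom and an arena. Let $A\Leftarrow c\mapsto(d,o)*\chi*\gamma$ range over the instances enabled in $V$.

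- If $\gamma=\beta$ for some such instance, then $S$ is *final*.
- If $\gamma=B*\beta_0$ and $\beta=\beta_0*\beta'$, where $B$ is an atom, there is a *step* $S\to(\beta'\multimap B,V\setminus\{c\})$.

A *run* is a finite or infinite sequence of steps. We let $L(S)$ be the set of all $\ell\ge1$ such that some run $S=S_0\to\dots\to S_{\ell-1}$ ends in a final state.

A *size* is either a natural number, called *standard*, or a symbol $\omega+t$ with $t\in\mathbb Z$. Addition is commutative, with $(\omega+t)+k=\omega+(t+k)$. The sum of two non-standard sizes is undefined. Sets of sizes are added elementwise, ignoring undefined sums.

For $L\subseteq\mathbb N$, let
$$L^\sharp=\{t\in\mathbb Z\mid u+t+d\mathbb N\subseteq L\text{ for some }d\ge1\text{ and some }d\text{-free }u\}.$$
This operation is monotone, and we have $\emptyset^\sharp=\emptyset$ and $(L+k)^\sharp=L^\sharp+k$.

**Definition 7.** The set $[\![S]\!]$ consists of $L(S)$ and of all $\omega+t$ for which there is an infinite run $S=S_0\to S_1\to\cdots$ with $t-i\in L(S_i)^\sharp$ for every $i$. Such a run *witnesses* $\omega+t$. Ground formulas are interpreted as follows.

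- $[\![\beta\multimap A]\!]_V=[\![(\beta\multimap A,V)]\!]$.
- $[\![c\mapsto(d,d')]\!]_V$ is $\{1\}$ if $c\in V$ and $d'=o$, and is empty otherwise.
- If $\chi$ is $\mathtt{emp}$ or a $\mathcal T$-atom, then $[\![\chi]\!]_V$ is $\{0\}$ if $\chi$ is true, and is empty otherwise.
- $[\![\exists x.\psi]\!]_V=\bigcup_{c\in\mathcal L}[\![\psi\{x\leftarrow c\}]\!]_V$.
- $[\![\psi*\psi']\!]_V$ is the union of the sets $[\![\psi]\!]_{V_1}+[\![\psi']\!]_{V_2}$ over all partitions of $V$ into arenas $V_1,V_2$.

**Example 8.** If $c\in V$, then $[\![\mathtt{ls}(c,d,o)]\!]_V$ contains every size except $0$. Indeed, there is an infinite run whose states all satisfy $L(S_i)=\mathbb N\setminus\{0\}$. Moreover $(\mathbb N\setminus\{0\})^\sharp=\mathbb Z$, since all integers are $1$-free.

**Proposition 9.** *Let $\psi$ be a ground formula and $V$ an arena.*

1. *The set $[\![\psi]\!]_V$ is monotone in $V$. It is unchanged when a permutation of $\mathcal L$ fixing $o$ is applied to $\psi$ and $V$. It depends on $V$ only through which locations of $\psi$ belong to $V$.*
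2. *The interpretation respects the laws of $*$ and $\mathtt{emp}$, and conversion to prenex form.*
3. *The set $[\![S]\!]$ is the union of the sets $[\![S']\!]+1$ for $S\to S'$, together with $1$ if $S$ is final.*
4. *If $\psi$ is PU-free and $[\![\psi]\!]_V\neq\emptyset$, then $\mathit{alloc}(\psi)\subseteq V$.*
5. *If $\psi$ is theory-free and $f:\mathcal L\to\mathcal L$ fixes $V\cup\{o\}$ pointwise, then $[\![\psi]\!]_V\subseteq[\![f(\psi)]\!]_V$.*

*Proof.* (1) Enlarging the arena and permuting locations preserve steps and final states. Two arenas that agree on the locations of $\psi$ are related by a permutation fixing these locations and $o$, because arenas are infinite and co-infinite.

(2) Both bracketings of a triple product range over the partitions into three arenas. The unit law follows from (1), and sums distribute over unions.

(3) This is clear for standard sizes, and the tail of a witness for $\omega+t$ witnesses $\omega+t-1$. Conversely, let $S\to S'$ and $\omega+t-1\in[\![S']\!]$. Then $t\in(L(S')+1)^\sharp\subseteq L(S)^\sharp$, so the step can be prefixed to the witness.

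(4) It suffices to consider predicate atoms. If $[\![S]\!]$ is nonempty, so is $L(S)$. We conclude by induction on a run to a final state, using alloc-compatibility.

(5) The map $f$ preserves the instances enabled in any arena contained in $V$, hence steps and final states. So $L(S)\subseteq L(f(S))$ along every run, and witnesses are preserved. The claim extends to formulas by induction. ∎

The next lemma justifies operation (R3).

**Lemma 10.** *If an arena $V$ is partitioned into arenas $V_1,V_2$, then*
$$[\![(\beta_1*B)\multimap A]\!]_{V_1}+[\![\beta_2\multimap B]\!]_{V_2}\subseteq[\![(\beta_1*\beta_2)\multimap A]\!]_V .$$

*Proof.* Let $e_1$ and $e_2$ belong to the two sets on the left, with $e_1+e_2$ defined. The root of $B$ lies in $V_2$. Consider a run $S_0\to S_1\to\cdots$ establishing $e_1$. Each of its states has an enabled instance, so the root of its atom lies in $V_1$.

No step of this run removes $B$ from the holes. Indeed, in a step using the cell $c\mapsto(d,o)$, all atoms of the body have root $d$ or $o$. The next state has its root in $V_1$, so $d\in V_1$. Hence the root of $B$ is neither $d$ nor $o$.

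We may thus write $S_i=((\beta^i*B)\multimap A_i,U_i)$. The states $\hat S_i=((\beta^i*\beta_2)\multimap A_i,U_i\cup V_2)$ form a run. If $S_i$ is final, then $\hat S_i$ has a step to a state $(\beta_2\multimap B,U)$ with $U\supseteq V_2$. For standard $e_1$, the result follows by Proposition 9(1) and 9(3).

If $e_1$ is non-standard, then $e_2$ is standard. The case just treated, applied to $S_i$, gives $L(S_i)+e_2\subseteq L(\hat S_i)$ for all $i$. So the run $(\hat S_i)$ witnesses $e_1+e_2$. ∎

Without theory, a formula does not need the addresses that it does not allocate.

**Lemma 11.** *Let $\phi$ be ground, quantifier-free, PU-free and theory-free. If $X$ is a finite set of locations disjoint from $\mathit{alloc}(\phi)$, then $[\![\phi]\!]_V=[\![\phi]\!]_{V\setminus X}$.*

*Proof.* It suffices to prove the inclusion from left to right for a predicate atom. Say that $(A',V')$ *covers* $(A,V)$ if the following conditions hold:

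- $A$ and $A'$ have the same predicate, and have $o$ at the same positions;
- positions that are equal in $A'$ are equal in $A$;
- $\mathit{alloc}(A')\subseteq V'$.

If $[\![A]\!]_V$ is nonempty, then $(A,V\setminus X)$ covers $(A,V)$ by Proposition 9(4).

Let $(A',V')$ cover $(A,V)$, and take an instance enabled in $V$ with head $A$ and root $c$. Instantiate the same rule with head $A'$, whose root we call $c'$. Existential variables whose old value was $o$ keep it, and the others receive distinct fresh elements of $V'$. Equal new values then imply equal old values, and the same variables have value $o$. The new instance is enabled in $V'$, because the first position is allocated. Hence finality is preserved.

Suppose that the old instance gives a step to a state $(B,V\setminus\{c\})$ with nonempty interpretation. A variable at an allocated position of the body atom has its old value in $V\setminus\{c\}$, by Proposition 9(4). Its new value is therefore neither $o$ nor $c'$. That value lies in $V'$, by construction if the variable is existential and by alloc-compatibility otherwise. So the new successor covers the old one.

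By induction, $L(A,V)\subseteq L(A',V')$ for all covering pairs. It follows that witnesses are simulated by witnesses. ∎

## 6 Soundness For Non-Standard Sizes

We write $\psi\mathfrak s$ for the ground formula obtained from $\psi$ by a store $\mathfrak s$.

**Definition 12.** A *failure of size $e$* of $\phi\vdash\Gamma$ is a pair $(\mathfrak s,V)$, with $\mathfrak s$ injective on the free variables of the sequent, such that $e\in[\![\phi\mathfrak s]\!]_V$ and $e\notin[\![\psi\mathfrak s]\!]_V$ for all $\psi\in\Gamma$.

**Lemma 13.** *The sequent $\mathcal S_n$ has a failure of size $\omega+g$.*

*Proof.* Take $\mathfrak s$ injective, with $\mathfrak s(\mathit{nil})=o$ and $\mathfrak s(x)\in V$. The left-hand side is handled by Example 8.

Suppose that a run $(S_i)$ witnesses $\omega+g$ for the right-hand side. An instance is enabled only if its guard is true, so the run follows an infinite computation. This computation enters the loop after $g+\rho$ steps, with values such that $\rho+hr$ is not $m$-free.

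We have $L(S_{g+\rho})\subseteq hr+hm\mathbb N$ and $-\rho\in L(S_{g+\rho})^\sharp$. Thus $u-\rho+d\mathbb N\subseteq hr+hm\mathbb N$ for some $d$-free $u$. This forces $m\mid d$ and $u\equiv\rho+hr\pmod m$. So $\rho+hr$ is $m$-free, a contradiction. ∎

**Lemma 14.**

1. *Axioms have no failure.*
2. *If the conclusion of a rule other than SC has a failure of size $e$, then so does one of its premises.*
3. *Let $(\mathfrak s,V)$ be a failure of size $e_1+e_2$ of the conclusion of SC, where $e_1\in[\![\phi\mathfrak s]\!]_{V_1}$, $e_2\in[\![\phi'\mathfrak s]\!]_{V_2}$, and the arenas $V_1,V_2$ partition $V$. Then some premise has a failure of size $e_1$ or $e_2$.*

*Proof.* (1) For R, TC and EH, this follows from Definition 7. For D, Proposition 9(4) would place one location in two disjoint arenas.

(2) Let $(\mathfrak s,V)$ be the failure. We keep $V$, and extend $\mathfrak s$ injectively to any new variables.

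- *Sk.* Let $c$ be the value of $x$ that establishes $e$. If $c=\mathfrak s(z)$ for a free variable $z$, take the premise for $z$. Otherwise give the fresh variable the value $c$.
- *UL.* By Proposition 9(3), a size of the ground atom $A$ in an arena $U$ arises in one of two ways. It may be $1$ and come from an enabled instance without predicate atoms. Or it is $e'+1$ and comes from an enabled instance $A\Leftarrow c\mapsto(d,o)*\chi*B$ with $e'\in[\![B]\!]_{U\setminus\{c\}}$. In both cases it is a size of the body in $U$. In the second case, we give the points-to atom an arena made of $c$ and of locations absent from $B$, and use Proposition 9(1).
- *Cut.* Take the second premise if $e\in[\![\psi\mathfrak s]\!]_V$, and the first otherwise.
- *TD.* Take the first premise if $\chi\mathfrak s$ is true, and the second otherwise.
- *TS and W.* The only premise fails.
- *(R1), (R2), (R3).* The interpretation of the new formula is contained in that of the old one. This is immediate for (R1). For (R2), a size of the new subformula must be $1$, and it provides an enabled instance showing that the state is final. For (R3), apply Lemma 10.
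- *(R4).* Give $x'$ a value $c'\notin V\cup\{o\}$ different from the values of the other variables. Suppose that $e$ is a size of the new formula, with values $\mathbf d$ for $\mathbf y$ and $c$ for $x$. Displaying only these values, we have $e\in[\![\psi(\mathbf d,c)*\psi'(\mathbf d,c')]\!]_V$. Let $f$ send $c'$ to $c$ and fix all other locations. Proposition 9(5) gives $e\in[\![\psi(f(\mathbf d),c)*\psi'(f(\mathbf d),c)]\!]_V$. Then $e$ is a size of the old formula, a contradiction.

(3) Let $X=\{i\mid e_1\notin[\![\psi_i\mathfrak s]\!]_{V_1}\}$. For $i\notin X$ we have $e_2\notin[\![\psi_i'\mathfrak s]\!]_{V_2}$, since the conclusion fails. If $X$ contains some $I\in\mathcal I$, the premise for $I$ fails with size $e_1$. Otherwise $X$ is disjoint from some $J\in\mathcal J$, and the premise for $J$ fails with size $e_2$. ∎

**Lemma 15.** *If a sequent in a proof with lemmas has a failure of size $e$, then so does the conclusion of some application of SC in that proof. Moreover, $e$ is non-standard.*

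*Proof.* Follow failures of size $e$ upwards, using Lemma 14(2). The branch cannot reach an axiom, and it cannot be infinite without meeting SC. This proves the first claim.

Suppose that $e$ is the least standard size of a failure in the proof. In SC, both $\phi$ and $\phi'$ contain a points-to or predicate atom, so $0$ is a size of neither. Lemma 14(3) then gives a smaller standard failure, a contradiction. ∎

## 7 Periods and Density

In this section and the next, we consider a proof with lemmas whose sequents have size at most $w$ and whose predicates have arity at most $a$. We let $M=(4w)^{a+1}$, and we assume that
$$M\le 2^{\sqrt K}.\tag{$\dagger$}$$
For $\Pi\subseteq\mathbb N\times\{1,\dots,M\}$, let
$$F(\Pi)=\{t\in\mathbb Z\mid \ell-t\text{ is }m\text{-free for some }(\ell,m)\in\Pi\}.$$
This set is periodic modulo $\prod_{p\in\mathcal P}p$. The *density* of such a set is the proportion of residues that it contains.

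**Lemma 16.** *Let $\psi$ be obtained from a formula of the proof by a store, and let $V$ be an arena. There is a set $\Pi\subseteq\mathbb N\times\{1,\dots,M\}$ such that:*

- *(a) $\ell+m\mathbb N\subseteq[\![\psi]\!]_V$ for all $(\ell,m)\in\Pi$;*
- *(b) every large enough standard element of $[\![\psi]\!]_V$ is the first component of a pair in $\Pi$;*
- *(c) $\omega+t\in[\![\psi]\!]_V$ iff $t\in F(\Pi)$.*

*Proof.* Call two states *isomorphic* if a permutation fixing $o$ maps one to the other. We first consider a state $S$ whose holes have total size at most $w$.

*Long runs have short repetitions.* Let $C$ consist of $o$ and the locations in the holes of $S$. The *pattern* of a reachable state $(\beta\multimap A,U)$ records the predicate of $A$ and the following data on each argument:

- if the argument is in $C$, its value;
- otherwise, the first position at which it occurs, and whether it is in $U$.

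There are at most $w(3w+1)^a\le M$ patterns. States with the same pattern, the same holes and the same set $U\cap C$ are isomorphic. Along a run, the holes and $U\cap C$ can only shrink, so they change at most $2w$ times. Hence every run with more than $(2w+1)M$ states contains two isomorphic states at a distance between $1$ and $M$.

*The pairs of a state.* Let $\Pi(S)$ be the set of pairs $(\ell,m)$ with $1\le m\le M$ for which there is a run $S=S_0\to\dots\to S_j$ such that $S_{j-m}$ is isomorphic to $S_j$ and $\ell-j\in L(S_j)$. By the previous paragraph, every $\ell\in L(S)$ above $(2w+1)M$ is the first component of such a pair.

Given such a pair, we iterate the isomorphism to repeat the last $m$ steps forever. This gives an infinite run $(S_i)$ with $\ell+km-i\in L(S_i)$ whenever $k\ge0$ and $j+km\ge i$. Taking $i=0$ proves (a). If $\ell-t$ is $m$-free, this run witnesses $\omega+t$.

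Conversely, let $(S_i)$ witness $\omega+t$, and choose isomorphic states $S_{j-m}$ and $S_j$ with $1\le m\le M$. There is a $d$-free $u$ with $u+t-j+d\mathbb N\subseteq L(S_j)$. By $(\dagger)$, $m$ has at most $K$ prime factors, so Lemma 4 gives an $m$-free $u'\in u+d\mathbb N$. Then $(u'+t,m)\in\Pi(S)$, and $t\in F(\Pi(S))$. This proves (c) for states.

*Formulas.* The set $[\![\psi]\!]_V$ is a union, over instantiations of the quantifiers and partitions of $V$, of sums of interpretations of at most $w$ atoms. For every such sum and every state $S$ among its summands, put into $\Pi$ all pairs $(\ell+k,m)$, where $(\ell,m)\in\Pi(S)$ and $k$ is a sum of standard sizes, one from each of the other summands.

Properties (a) and (c) follow, since a defined non-standard sum has exactly one non-standard term. Property (b) holds above $w(2w+1)M$, because some summand then exceeds $(2w+1)M$. ∎

**Lemma 17.** *Let $\phi$ be a ground PU-free formula with at most $w$ atoms, and let $m\ge1$. For every standard $k\in[\![\phi]\!]_V$, there is a standard $k'\in[\![\phi]\!]_V$ with $k'\equiv k\pmod m$ and $k'\le wMm$.*

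*Proof.* It suffices to obtain the bound $Mm$ for a predicate atom. States without holes fall into at most $M$ isomorphism classes. A run with $k>Mm$ states ending in a final state thus contains isomorphic states $S_i,S_j$ with $i<j$ and $i\equiv j\pmod m$. Since $k-j\in L(S_j)=L(S_i)$, we get $k-(j-i)\in L(S_0)$. We repeat until the bound is met. ∎

The next lemma shows that an inclusion between standard sizes can fail for very few non-standard ones.

**Lemma 18.** *Let $\Pi,\Pi'\subseteq\mathbb N\times\{1,\dots,M\}$. Assume that for each $(\ell,m)\in\Pi$, every large enough element of $\ell+m\mathbb N$ is the first component of a pair in $\Pi'$. Then $F(\Pi)\setminus F(\Pi')$ has density at most $M^3\,2^{-K}$.*

*Proof.* Assume the contrary. There are at most $M^2$ distinct sets $F(\{(\ell,m)\})$. So for some $(\ell_0,m_0)\in\Pi$, the set $T_0=F(\{(\ell_0,m_0)\})\setminus F(\Pi')$ has density greater than $M2^{-K}$. Let $J_0$ be the set of primes of $\mathcal P$ dividing $m_0$, so that $2^{|J_0|}\le M$.

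For $J\subseteq\mathcal P$, let $Q_J=\prod_{p\in J}p$. A *$J$-class* is a residue class modulo $Q_J$. Write $\delta(\tau)$ for the relative density of $T_0$ in a class $\tau$. Choose $J\supseteq J_0$ and a $J$-class $\tau$ maximising $2^{-|J|}\delta(\tau)$. By averaging over the $J_0$-classes, the maximum exceeds $2^{-K}$. Hence $|J|<K$.

Let $t$ be uniformly distributed in $T_0\cap\tau$, taken modulo $Q_{\mathcal P}$. If $I\subseteq\mathcal P\setminus J$ and $\tau'$ is an $I$-class, maximality gives
$$\Pr[t\in\tau']=\frac{\delta(\tau\cap\tau')}{\delta(\tau)\,Q_I}\le\frac{2^{|I|}}{Q_I}.\tag{$\ddagger$}$$

Fix $t_0\in T_0\cap\tau$. The integer $\ell_0-t_0$ is $m_0$-free. By Lemma 4, there are arbitrarily large $\ell\equiv\ell_0\pmod{m_0}$ such that $\ell-t_0$ is $Q_J$-free. Take one for which $(\ell,m')\in\Pi'$ for some $m'$. Then $\ell-t$ is $Q_J$-free for every $t\in\tau$.

Let $p\ne p'$ be primes of $\mathcal P$ dividing $m'$. We bound the probability that $\ell-t$ has the same colour at $p$ and $p'$. At most $\lceil p/K\rceil\le2p/K$ residues modulo $p$ have any given colour. Up to symmetry, there are three cases.

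- If $p,p'\in J$, the probability is $0$.
- If $p\notin J$ and $p'\in J$, the colour at $p'$ is constant. By $(\ddagger)$, the probability is at most $\frac{2p}{K}\cdot\frac2p=\frac4K$.
- If $p,p'\notin J$, then by $(\ddagger)$ it is at most $p'\cdot\frac{2p}{K}\cdot\frac4{pp'}=\frac8K$.

The primes of $\mathcal P$ exceed $2^n$, so by $(\dagger)$ at most $\sqrt K/n$ of them divide $m'$. The probability that $\ell-t$ is not $m'$-free is therefore at most $\frac{K}{2n^2}\cdot\frac8K<1$. Thus some $t\in T_0$ belongs to $F(\Pi')$, a contradiction. ∎

## 8 The Lower Bound

### 8.1 Proofs Without Theories

**Theorem 19.** *Let $n\ge10$. Consider a theory-free proof with lemmas of $\mathcal S_n$ whose sequents have size at most $w$ and whose predicates have arity at most $a$. If $(4w)^{a+1}\le2^{2^{n/2}}$, then the proof contains more than $2^{2^{n-2}}$ sequents that are distinct up to renaming.*

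*Proof.* Let $N$ be the number of distinct sequents. Let $T$ be the set of all $t$ such that the conclusion of some application of SC has a failure of size $\omega+t$. We estimate the density of $T$ in two ways.

*Upper bound.* Let $(\mathfrak s,V)$ be a failure of such a conclusion $\phi\vdash\Gamma$. The formula $\phi$ is both prenex and a proper separating conjunction, so it is quantifier-free. Remove from $V$ the values of all free variables of the sequent that are not in $\mathit{alloc}(\phi)$. By injectivity and Lemma 11, the left-hand side keeps its sizes. By monotonicity, the right-hand side gains none. So we still have a failure of the same size.

By Proposition 9(4), we now have $\mathfrak s(x)\in V$ iff $x\in\mathit{alloc}(\phi)$, for each free variable $x$. Up to a permutation fixing $o$, the pair $(\mathfrak s,V)$ is thus determined by which variable, if any, has value $o$. For each sequent, it therefore suffices to consider at most $w+1\le2^{K/2}$ pairs.

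Fix one of them. Let $\Pi$ be given by Lemma 16 for $\phi\mathfrak s$, and let $\Pi'$ be the union of the sets given for the formulas $\psi\mathfrak s$ with $\psi\in\Gamma$. By (c), the pair is a failure of size $\omega+t$ exactly when $t\in F(\Pi)\setminus F(\Pi')$. By Lemma 15 it is not a failure of any standard size, so (a) and (b) yield the hypothesis of Lemma 18. Consequently $T$ is periodic, with density at most $N\cdot2^{K/2}\cdot M^3\,2^{-K}$.

*Lower bound.* The set $T$ is nonempty by Lemmas 13 and 15. Let $t\in T$, and take a corresponding failure $(\mathfrak s,V)$ of a conclusion of SC, with left-hand side $\phi*\phi'$. Up to symmetry, there are a partition $V_1,V_2$ of $V$ and a standard $k$ such that
$$\omega+t-k\in[\![\phi\mathfrak s]\!]_{V_1},\qquad k\in[\![\phi'\mathfrak s]\!]_{V_2}.$$
The argument of Lemma 16 applies equally to the subformula $\phi$. By (c), there is an $m\le M$ such that the first membership is preserved when $k$ is replaced by any $k'\equiv k\pmod m$. By Lemma 17, we can choose such a $k'$ in $[\![\phi'\mathfrak s]\!]_{V_2}$ with $k'\le wM^2$. We have $k'\ge1$, since $\mathit{alloc}(\phi')\neq\emptyset$.

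By Lemma 14(3), some premise has a failure of size $\omega+t-k'$ or $k'$. Lemma 15 excludes the second case, and shows that $t-k'\in T$. Hence $T$ contains an infinite decreasing sequence with gaps at most $wM^2$. Being periodic, it has density at least $1/(wM^2)>M^{-3}$.

Comparing the two estimates, and using $\sqrt K\ge32$, we obtain
$$N>2^{K/2}M^{-6}\ge2^{K/2-6\sqrt K}\ge2^{K/4}.\qquad∎$$

**Corollary 20.** *Let $n\ge10$. Every theory-free proof with lemmas of $\mathcal S_n$ whose predicates have arity at most $2^{n/4}-1$ has size greater than $2^{2^{n/4}-2}$. For large $n$, this applies to all theory-free proofs with lemmas that introduce no new predicate.*

*Proof.* Otherwise we can take $w\le2^{2^{n/4}-2}$, so that $(4w)^{a+1}\le2^{2^{n/2}}$. Theorem 19 then gives more sequents than the size of the proof allows. For the last assertion, the predicates of $\mathcal S_n$ have arity polynomial in $n$. ∎

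### 8.2 Substitutions, Equations and Disequations

A rational proof reuses a lemma only up to renaming. One may also wish to identify some of its variables, by a rule **Sub** that infers $\phi\sigma\vdash\Gamma\sigma$ from $\phi\vdash\Gamma$ for any substitution $\sigma$.

**Theorem 21.** *Assume in addition that every sequent has at most $2^{n/2}$ free variables. Then Theorem 19 and the size bound of Corollary 20 also hold for each of the following classes:*

1. *theory-free proofs with lemmas that may use Sub;*
2. *proofs with lemmas whose formulas and auxiliary rules may contain equations and disequations, with ED applied to theory-free formulas only.*

*Proof.* For the first class, drop injectivity from Definition 12. A failure of the conclusion of Sub gives a failure of its premise, by composing the store with $\sigma$. The proof of Lemma 14 uses injectivity only to evaluate $\mathcal T$-atoms, so it remains correct. For the second class, Lemma 14 applies as stated.

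In both cases, the only step of Theorem 19 that no longer applies is the use of Lemma 11 to count the pairs $(\mathfrak s,V)$. We count them directly. Up to a permutation fixing $o$, a pair is determined by recording, for each variable, either that its value is $o$, or the first variable with the same value and whether that value is in $V$. With $v\le\sqrt K$ variables, this gives at most $(2v+1)^v\le2^{K/2}$ pairs. The rest of the proof is unchanged. ∎

## 9 Discussion

The doubly exponential bound of [9] is not caused by the search strategy or by the absence of cut. It is reached on lists, and it persists with freely chosen theory-free lemmas and with auxiliary predicates of arity up to $2^{n/4}-1$. The upper and lower bounds agree only up to the polynomial in the top exponent, which we have not tried to optimise.

The result concerns this calculus and separates no complexity classes: Lemma 5 is itself a short argument for $\mathcal S_n$, outside the calculus. The restriction on arities is used to bound the periods in Lemma 16, and we do not know whether it can be removed. Nor does the proof cover lemmas with classical conjunction, arithmetic or non-connected rules. Classical conjunction, which is available in the decidable logic of [16, 17], seems the most natural case to examine next. It would also be useful to know how far the method extends to the other rules used in cyclic provers [5].
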